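# The Optimal Error of Genomic Count Queries under Perfect Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Seif, Tandon and Li asked how accurately one can count the users who carry given genotypes when the answer must be independent of each user's sensitive genotypes. We solve this problem asymptotically in the central model and exactly in the local model. In the central model we require, more generally, independence from the sensitive genotypes of every group of $t$ users. The least expected absolute error is $(1+o(1))\gamma_t(\rho)$ standard deviations of the count, uniformly in $t$. Here $\rho$ is a correlation coefficient, and $\gamma_t(\rho)$ is the value of a Gaussian problem with $t$ moment constraints. The mechanisms that approach this value have zero leakage at finite population sizes. We show that $\gamma_t(\rho)$ has order $\rho\min\{1,t/\sqrt{\ln(e/\rho)}\}$, and we find its sharp asymptotics as $\rho\to0$. In particular, under per-user privacy, Wasserstein-barycenter mechanisms are strictly suboptimal, by an unbounded factor when the correlation is weak. In the local model, a one-round mechanism is optimal among all interactive protocols, and we determine its error to within $3/2$.

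## I. Introduction

A basic query to a genomic database asks how many of its $K$ users carry a given pattern of genotypes. Since genotypes at different locations are correlated, the answer can reveal information about sensitive locations that were never queried. Perfect privacy prevents this by requiring the answer to be statistically independent of the sensitive genotypes.

Jiang, Seif, Tandon and Li [1] posed the problem of minimizing the expected absolute error (EAE) of the count under this constraint. They gave two local mechanisms and one central mechanism, and computed their errors. Their lower bound concerns a single user's bit, and they give no converse for the central model. For identically distributed users, the EAE of their local mechanisms can grow linearly in $K$. The EAE of their central mechanism is asymptotically $2/\sqrt\pi$ standard deviations of the count for every nonzero correlation (Section V).

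In this paper we find the optimal EAE in both models. The users may have different priors.

**Main Contributions:**

1) For the central model, we give mechanisms and a matching converse for every size $t$ of the protected groups (Theorems 2 and 3). The case $t=1$ is the privacy definition of [1], and $t=K$ is the stronger condition that their central mechanism satisfies. The main step turns a Gaussian channel that preserves $t$ moments into an exactly private mechanism for discrete data.

2) We evaluate the limiting error (Theorem 4 and Proposition 2). For fixed $t$ and weak correlation, it is proportional to the largest odd integer not exceeding $t$. It saturates when $t$ has order $\sqrt{\ln(1/\rho)}$. For $t=1$ it is, at every correlation, at most about $70\%$ of the least error under joint independence.

3) For the local model, we prove that interaction gives no advantage, and we determine the optimal EAE up to an additive constant (Theorem 1). It is $O(\sqrt K)$.

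## II. Related Works

Ye, Cho and El Rouayheb [2] studied the release of an entire genomic sequence under perfect privacy. The count-query problem is due to [1].

Independence from a *single* secret is well understood. He, Sandomirskiy and Tamuz [3] found the most informative such signal about a binary state. Strack and Yang [4] treated general states using quantile signals and optimal transport. In algorithmic fairness, the same constraint leads to Wasserstein barycenters [5], [6], [7]. These methods settle the per-user error probability in [1]. They also apply to the central model with $t=K$, where all secrets together form one variable, so we regard that case as the baseline to beat. Our local message is the signal of [3]. What we add in the local model is optimality among interactive protocols and the value of the aggregate error.

Independence from *each* of many secrets is the perfect sample privacy of Rassouli, Rosas and Gündüz [8]. Versions for subsets appear in [9], [10]. These works study mutual information or coding constructions, and the linear program in [8] grows exponentially with the number of samples. To our knowledge, the least error of a count under these constraints was not known, even for $t=1$.

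Several of our tools have precedents. The links between bounded independence, moment problems and polynomial approximation are developed in [11], [12]. Products of the form $\prod_k(1+i\omega\zeta_k)$ go back to Salem and Zygmund [13]. Two-point posteriors under a constraint on the mean are familiar in information design [14], [15]. The coupling that gives (15) below is the two-marginal case of a theorem of Colombo, De Pascale and Di Marino [16].

## III. Model Setup & Problem Statement

There are $K$ independent users. User $k$ holds a finite sequence $\mathbf X^{(k)}$ over a finite alphabet, drawn from a known prior that may depend on $k$. Let $\mathcal S$ be the set of sensitive locations. A query consists of a set of locations $\mathcal L$, which may intersect $\mathcal S$, and reference values $v_{\mathcal L}$. Write

$$S_k=\mathbf X^{(k)}_{\mathcal S},\qquad A_k=\mathbf 1\{\mathbf X^{(k)}_{\mathcal L}=v_{\mathcal L}\},\qquad A=\sum_kA_k .$$

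Let $p_k=\Pr(A_k=1\mid S_k)$, and let $p_k'$ be an independent copy of this random variable. Our results involve three parameters:

$$V^2=\operatorname{Var}A,\qquad D^2=\sum_k\operatorname{Var}p_k,\qquad G=\frac12\sum_kE|p_k-p_k'|. \tag{1}$$

A sequence of instances indexed by $K$ is *regular with correlation $\rho\in(0,1]$* if $\liminf V^2/K>0$ and $D/V\to\rho$. Identically distributed users with a fixed prior form a regular sequence unless $A_1$ is independent of $S_1$, in which case $A$ itself can be released.

**Table I: List of symbols**

| Symbol | Meaning |
|---|---|
| $S_T$ | The secrets $(S_k)_{k\in T}$ |
| $t^\circ$ | Largest odd integer not exceeding $t$ |
| $Z,W$ | Independent standard normal variables |
| $\varphi,\Phi$ | Standard normal density and distribution function |
| $H_j$ | Monic Hermite polynomial of degree $j$ for the weight $\varphi$ |

**Data Privacy:** A central mechanism sees all sequences and outputs $Y$. It is *$t$-private* if

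$$Y\text{ is independent of }S_T\text{ whenever }|T|\le t. \tag{2}$$

An observer who knows the secrets of $t-1$ users then learns nothing about the secret of any other single user.

A local protocol has a bounded number of rounds. In each round, a user determined by the transcript broadcasts a message from a finite alphabet. The message is computed from that user's sequence, private coins and the transcript. The answer $Y$ is computed from the final transcript. The protocol is private if the transcript is independent of each $S_k$. The local model of [1] is the case in which each user sends one bit and the bits are added.

**Performance (Utility):** The EAE is $E|A-Y|$. Its infimum is denoted by $\mathsf E_t$ for $t$-private central mechanisms and by $\mathsf E_{\rm loc}$ for private local protocols. We allow real outputs. This does not change the infima, because clipping to $[0,K]$ cannot increase the EAE, and unbiased rounding to an adjacent integer preserves it.

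## IV. Main Results

Both models use the following Gaussian representation of the count.

**Lemma 1.** *Let $(A_k,R_k)$ be independent pairs with $A_k\in\{0,1\}$. Put $\theta_k=E[A_k\mid R_k]$ and $\tau^2=\sum_kE[\theta_k(1-\theta_k)]$. Let $F_R$ be the distribution function of $A$ given $R=(R_k)_k$, and let $\xi$ be an independent uniform variable on $[0,1]$. Then*

$$W_K=\Phi^{-1}\big((1-\xi)F_R(A-1)+\xi F_R(A)\big) \tag{3}$$

*is standard normal and independent of $R$, and $E\left|A-\sum_k\theta_k-\tau W_K\right|\le3/2$.*

The proof is in Appendix A.

### A. Local Mechanism Design

Following [3], user $k$ draws $U_k$ uniformly from $[0,p_k]$ if $A_k=1$, and uniformly from $[p_k,1]$ otherwise. Given $S_k$, the variable $U_k$ is uniform on $[0,1]$, so it is independent of $S_k$. The user sends

$$\theta_k=h_k(U_k),\qquad\text{where } h_k(u)=\Pr(p_k>u).$$

This message takes finitely many values and equals $\Pr(A_k=1\mid U_k)$. The analyst outputs a posterior median of $A$.

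**Theorem 1.** *For every $K$ and all priors, this mechanism minimizes the EAE among all private local protocols, including interactive ones. Moreover,*

$$\left|\mathsf E_{\rm loc}-\sqrt{2G/\pi}\right|\le\frac32 .$$

The proof is in Appendix B.

### B. Centralized Mechanism

From now on, $W_K$ is the variable (3) with $R_k=S_k$, so that $\tau^2=V^2-D^2$. We first evaluate the baseline $t=K$, using a quantile mechanism of the kind found in [4]–[6].

**Proposition 1.** *For every $K$ and all priors,*

$$\sqrt{2/\pi}\,D-1\le\mathsf E_K\le\sqrt{2/\pi}\,D+\frac52 .$$

*Proof.* By the mean central limit theorem stated in Appendix A, the law of $\sum_k(p_k-Ep_k)$ is within Wasserstein distance $1$ of $N(0,D^2)$. If an integrable $Y$ is independent of $(S_1,\dots,S_K)$, Jensen's inequality gives

$$E|A-Y|\ge E\Big|\sum_kp_k-EY\Big|\ge\sqrt{2/\pi}\,D-1 .$$

For the upper bound, take $Y=EA+\tau W_K$ and apply Lemma 1. ∎

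#### 1) The mechanism for groups of size $t$

Put $\zeta_k=(p_k-Ep_k)/D$ and $Z_K=\sum_k\zeta_k$. By Lemma 1, the normalized count $(A-EA)/V$ is close to $\rho Z_K+\sqrt{1-\rho^2}\,W_K$. Conditioning on a $t$-private answer leaves the first $t$ moments of $Z_K$ unchanged. This suggests the following problem. With $X=\rho Z+\sqrt{1-\rho^2}\,W$, let

$$\gamma_t(\rho)=\inf\Big\{E|X-Y|\;:\;E[Z^j\mid Y]=E[Z^j]\text{ for }1\le j\le t\Big\}, \tag{4}$$

where $Y$ ranges over real random variables jointly distributed with $(Z,W)$.

Applying a solution of (4) directly to $(Z_K,W_K)$ need not give exact privacy. We therefore use solutions of a special form and correct them.

A trigonometric polynomial is a finite linear combination of functions $e^{i(\omega z+\omega'w)}$ with real frequencies. A *$t$-admissible kernel* is a family of real trigonometric polynomials $q_y(z,w)$, indexed by a finite set $\mathcal Y\subset\mathbb R$, such that

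$$\inf q_y>0,\qquad\sum_yq_y=1,\qquad E[q_y(Z,W)H_j(Z)]=0\quad(1\le j\le t). \tag{5}$$

Write $q_y(z,w)=\sum_\omega c_{y,\omega}(w)e^{i\omega z}$. For each of the finitely many frequencies $\omega$, define

$$r_k=\frac{e^{i\omega\zeta_k}}{Ee^{i\omega\zeta_k}}-1-i\omega\zeta_k,\qquad\Psi_\omega(u)=\prod_{k=1}^K(1+i\omega\zeta_k+ur_k). \tag{6}$$

Take the imaginary nodes $u_l=il\sqrt K$ for $0\le l\le t$, with Lagrange weights $\lambda_l=\prod_{j\ne l}(1-u_j)/(u_l-u_j)$. Our substitute for $e^{i\omega Z_K}$ is

$$F_\omega=e^{-\omega^2/2}\Big[\Psi_\omega(1)-\sum_{l=1}^t\lambda_l\big(\Psi_\omega(u_l)-\Psi_\omega(0)\big)\Big]. \tag{7}$$

The mechanism $\mathcal M_q$ outputs $EA+Vy$ with probability

$$Q_y=\operatorname{Re}\sum_\omega c_{y,\omega}(W_K)\,F_\omega. \tag{8}$$

**Theorem 2.** *Fix a regular sequence, an integer $t\ge1$ and a $t$-admissible kernel $q$. For all sufficiently large $K$, (8) is a probability distribution for every input, and $\mathcal M_q$ is exactly $t$-private. Moreover, $Q_y=q_y(Z_K,W_K)+O(K^{-1/2})$ uniformly over inputs.*

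*Proof.* All estimates below are uniform over $k$ and over the inputs. We have $|\zeta_k|\le1/D=O(K^{-1/2})$ and $\sum_kE\zeta_k^2=1$. Taylor expansion gives

$$r_k=-\frac{\omega^2}2(\zeta_k^2-E\zeta_k^2)+O(K^{-3/2}),\qquad\prod_kEe^{i\omega\zeta_k}=e^{-\omega^2/2}+O(K^{-1/2}).$$

The leading term of $r_k$ is real and $u_l$ is imaginary. Each factor of $\Psi_\omega(u_l)$ therefore has the form $1+i\alpha+O(1/K)$ with real $\alpha=O(K^{-1/2})$, and has modulus $1+O(1/K)$. Hence $\Psi_\omega(u_l)=O(1)$.

For $l\ge1$, the factor $j=0$ of $\lambda_l$ is $1/u_l$ and the other factors are bounded, so $\lambda_l=O(K^{-1/2})$. Since $\Psi_\omega(1)=e^{i\omega Z_K}/\prod_kEe^{i\omega\zeta_k}$, we obtain

$$F_\omega=e^{i\omega Z_K}+O(K^{-1/2}). \tag{9}$$

This proves the estimate for $Q_y$, and by (5) it gives $Q_y>0$ for large $K$. Also $F_0=1$ and $\sum_yc_{y,\omega}=\mathbf 1\{\omega=0\}$, so $\sum_yQ_y=1$.

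Now let $|T|\le t$. The factors in (6) are independent and have mean one, so

$$\psi(u):=E[\Psi_\omega(u)\mid S_T]=\prod_{k\in T}(1+i\omega\zeta_k+ur_k).$$

This is a polynomial of degree at most $t$ in $u$. Lagrange interpolation, together with $\sum_{l=0}^t\lambda_l=1$, gives $\psi(1)=\psi(0)+\sum_{l\ge1}\lambda_l(\psi(u_l)-\psi(0))$. Therefore

$$E[F_\omega\mid S_T]=e^{-\omega^2/2}\prod_{k\in T}(1+i\omega\zeta_k). \tag{10}$$

Recall that

$$E[e^{i\omega Z}H_j(Z)]=(i\omega)^je^{-\omega^2/2}. \tag{11}$$

The variable $W_K$ is standard normal and independent of all the secrets. Expanding the product in (10) and using (11), we find

$$E[Q_y\mid S_T]=\sum_{J\subseteq T}E\big[q_y(Z,W)H_{|J|}(Z)\big]\prod_{k\in J}\zeta_k .$$

By (5), only $J=\emptyset$ contributes. Thus the conditional law of the output does not depend on $S_T$. ∎

#### 2) Matching lower bound

The following is our main result.

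**Theorem 3.** *For every regular sequence with correlation $\rho$,*

$$\max_{1\le t\le K}\left|\frac{\mathsf E_t}{V\gamma_t(\rho)}-1\right|\longrightarrow0\qquad(K\to\infty).$$

*For every fixed $t$ and $\epsilon>0$, some $\mathcal M_q$ has EAE at most $(\gamma_t(\rho)+\epsilon)V$ for all large $K$.*

The proof is in Appendix C. To leading order, the priors, the query and the sensitive locations matter only through $V$ and $\rho$.

#### 3) The value of the optimum

Let $\mathcal B_\kappa$ be the class of entire functions of exponential type at most $\kappa$ that map $\mathbb R$ into $[-1,1]$. Define

$$\Gamma(\kappa)=\sup_{f\in\mathcal B_\kappa}E[Zf(Z)]. \tag{12}$$

We show in Appendix D that $\Gamma$ is continuous and nondecreasing, that $\kappa e^{-\kappa^2/2}\le\Gamma(\kappa)\le\kappa$, and that $\Gamma(\kappa)\to\sqrt{2/\pi}$ as $\kappa\to\infty$.

**Theorem 4.**

*(a) For all $t\ge1$ and $\rho\in(0,1]$,*

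$$0<\gamma_t(\rho)\le\rho\,\gamma_t(1)<\rho\sqrt{2/\pi},$$

*and $\gamma_t(\rho)\to\rho\sqrt{2/\pi}$ as $t\to\infty$.*

*(b) As $\rho\to0$, uniformly in $t\ge1$,*

$$\gamma_t(\rho)=(1+o(1))\,\rho\;\Gamma\!\left(\frac{t^\circ}{\sqrt{2\ln(1/\rho)}}\right). \tag{13}$$

*In particular, $\gamma_t(\rho)\sim t^\circ\rho/\sqrt{2\ln(1/\rho)}$ for fixed $t$.*

*(c) The ratio of $\gamma_t(\rho)$ to $\rho\min\{1,t/\sqrt{\ln(e/\rho)}\}$ lies between two positive absolute constants.*

The proof is in Appendix D. By Proposition 1, the limit of $\mathsf E_K/V$ is $\rho\sqrt{2/\pi}$. Thus, for every fixed $t$, the optimal $t$-private error is asymptotically strictly smaller than the error of any mechanism that is independent of all the secrets jointly.

For per-user privacy, (4) is an ordinary transport problem.

**Proposition 2.** *Let $R$ have density $ae^{-a^2/2}$ on $a>0$ and be independent of $W$. Then*

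$$\gamma_1(\rho)=\frac1{\sqrt{2\pi}}\inf E\,\frac{\big|\rho(R+R')+\sqrt{1-\rho^2}\,(W-W')\big|}{\max\{R,R'\}}, \tag{14}$$

*where the infimum is over couplings of $(R,W)$ with a pair $(R',W')$ of the same law. In particular,*

$$\gamma_1(1)=\frac1{\sqrt{2\pi}}\left(1+2\int_0^{1/2}\sqrt{\frac{\ln(u+1/2)}{\ln u}}\,du\right)\approx0.558. \tag{15}$$

The proof is in Appendix E. The case $\rho=1$ occurs when $\mathcal L\subseteq\mathcal S$. The corresponding constant for $t=K$ is $\sqrt{2/\pi}\approx0.798$.

**Remark 1.** Fix $t$ and $q$, and suppose that $p_k$, $Ep_k$, $D$ and $Ee^{i\omega\zeta_k}$ have been computed from the priors. Then (7) takes $O(K)$ arithmetic operations, and the distribution function in (3) takes $O(K^2)$.

**Remark 2.** The logarithmic gain in (13) depends on the use of absolute error. A $1$-private answer satisfies $E[(A-Y)Z_K]=D$, so its root mean squared error is at least $D$.

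## V. Numerical Evaluation

We evaluate the formulas in the Markov model of [1]. Each sequence starts from a uniform genotype. It repeats the previous genotype with probability $\alpha>1/4$, and otherwise moves uniformly to one of the other three. Let one location be sensitive, and let the query concern one location at distance $d$ from it.

Put $\rho=((4\alpha-1)/3)^d$. Then $p_k$ equals $(1+3\rho)/4$ with probability $1/4$, and $(1-\rho)/4$ otherwise. Hence

$$V^2=3K/16,\qquad D=\rho V,\qquad G=\rho V^2 .$$

The two local mechanisms of [1] have per-user error probabilities $\rho/4$ and $3\rho/4$, by Theorem 2 there. Each errs in only one direction, so the better one has EAE $K\rho/4$.

By Theorem 5 of [1], their central mechanism has EAE

$$E|A-A'|-\sum_aE|A'-a|\,\min_s\Pr\big(A=a\mid(S_k)_k=s\big),$$

where $A'$ is an independent copy of $A$. For any fixed common prior with $\rho>0$, the sum is at most $K$ times the overlap of two binomial laws with different success probabilities. It is therefore exponentially small, and the EAE is asymptotic to $2V/\sqrt\pi$.

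**Table II: Leading terms of the EAE**

| Mechanism | Leading term | Value at $K=10^4$, $\rho=1/3$ |
|---|---|---|
| Local, [1] | $K\rho/4$ | $833.3$ |
| Local, optimal | $V\sqrt{2\rho/\pi}$ | $19.9$ |
| Central, [1] | $2V/\sqrt\pi$ | $48.9$ |
| Central, optimal for $t=K$ | $V\rho\sqrt{2/\pi}$ | $11.5$ |
| Central, optimal for $t=1$ | $V\gamma_1(\rho)$ | at most $8.1$ |

The entries are values of the formulas, not simulation results. The second and fourth are accurate to the additive constants in Theorem 1 and Proposition 1. The last is only an asymptotic leading term.

## VI. Conclusion

We determined the optimal error of perfectly private count queries, exactly in the local model and to leading order in the central model for every group size. In the central model, the constraints on all groups of $t$ users cost asymptotically the same as $t$ moment conditions on one Gaussian variable.

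Some questions remain. Theorem 3 gives no rate of convergence, and (13) describes the limit $K\to\infty$ followed by $\rho\to0$. We also do not have a closed form for $\gamma_t(\rho)$ at general $t$ and $\rho$.

## Appendix A: Proof of Lemma 1

The Wasserstein distance between two laws on $\mathbb R$ is the $L^1$ distance between their distribution functions. It equals the expected absolute difference under the quantile coupling.

We use Goldstein's mean central limit theorem [17, Theorem 1.1]. If $\eta_k$ are independent and centered, with total variance $s^2>0$, then the law of $\sum_k\eta_k$ is within Wasserstein distance $s^{-2}\sum_kE|\eta_k|^3$ of $N(0,s^2)$. This distance is at most $1$ when all $|\eta_k|\le1$, and it is $0$ when $s=0$.

Given $R$, the variable $\Phi(W_K)$ is uniform and $A=F_R^{-1}(\Phi(W_K))$. This proves the first assertion and shows that $(A,W_K)$ is conditionally a quantile coupling. With $\tau_R^2=\sum_k\theta_k(1-\theta_k)$, Goldstein's theorem gives

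$$E\Big|A-\sum_k\theta_k-\tau_RW_K\Big|\le1 .$$

If $\tau=0$, then $\tau_R=0$ and we are done. Otherwise,

$$\operatorname{Var}(\tau_R^2)\le\sum_kE[\theta_k^2(1-\theta_k)^2]\le\tau^2/4,$$

so $E|\tau_R-\tau|\le E|\tau_R^2-\tau^2|/\tau\le1/2$. Since $W_K$ is independent of $R$ and $E|W_K|\le1$, the triangle inequality completes the proof. ∎

## Appendix B: Proof of Theorem 1

We use [3, Theorem 2] in the following form. If a signal is independent of $S_k$, and $\tilde\theta$ is the posterior probability of $A_k=1$ given that signal, then $E\psi(\tilde\theta)\ge E\psi(\theta_k)$ for every continuous concave $\psi$.

Let $\Lambda(x_1,\dots,x_K)$ be the expected absolute deviation from the median of a sum of independent Bernoulli variables with means $x_k$. It is a minimum of finitely many multi-affine functions, so it is continuous and concave in each coordinate. For a product prior $P$, the mechanism of Section IV-A has EAE

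$$\mathcal R(P)=E\Lambda(\theta_1,\dots,\theta_K).$$

We prove by induction on the number of rounds that, for every product prior $P$, every private protocol has EAE at least $\mathcal R(P)$. We count a user's private coins as part of that user's data. With no rounds, the answer uses no information, and the claim is clear.

Otherwise, let user $k$ send the first message $M$. Given $M=m$, the data have a product law $P_m$ in which only the factor of user $k$ has changed. The entire transcript is independent of each $S_j$, so the rest of the protocol is private under $P_m$. By induction, the EAE is at least $E\mathcal R(P_M)$.

Let $\tilde\theta_k$ be the message of Section IV-A computed by user $k$ under $P_M$. The other users' messages are unchanged, so

$$E\mathcal R(P_M)=E\Lambda(\theta_1,\dots,\tilde\theta_k,\dots,\theta_K),$$

and the arguments are independent. The message $M$ is independent of $S_k$, and $\tilde\theta_k$ is independent of $S_k$ given $M$. Thus $(M,\tilde\theta_k)$ is a signal independent of $S_k$, and its posterior is $\tilde\theta_k$. The quoted theorem gives $E\mathcal R(P_M)\ge\mathcal R(P)$, which completes the induction.

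To evaluate $\mathcal R(P)$, note that

$$E[\theta_k(1-\theta_k)]=\int_0^1\Pr(p_k'\le u<p_k)\,du=\frac12E|p_k-p_k'| .$$

Apply Lemma 1 with $R_k=\theta_k$, so that $\tau^2=G$. For any function $Y$ of the messages, $E|A-Y|$ is within $3/2$ of $E|\sum_k\theta_k+\sqrt G\,W_K-Y|$. Since $W_K$ is independent of the messages, the minimum of the latter is $\sqrt{2G/\pi}$. ∎

## Appendix C: Proof of Theorem 3

By the central limit theorem and Lemma 1, $(Z_K,W_K)$ converges in law to $(Z,W)$, and

$$E\left|\frac{A-EA}V-\rho Z_K-\sqrt{1-\rho^2}\,W_K\right|\to0. \tag{16}$$

By Hoeffding's inequality, each moment of $Z_K$ is bounded uniformly in $K$. We first fix $t$.

### A. Lower bound

Let $Y_K$ be $t$-private with EAE at most $\mathsf E_t+1$, and put $\tilde Y_K=(Y_K-EA)/V$. The constant answer shows that $\mathsf E_t\le V$, so $E|\tilde Y_K|$ is bounded. Pass to a subsequence along which $\mathsf E_t/V$ tends to its lower limit and $(Z_K,W_K,\tilde Y_K)$ converges in law to some $(Z,W,Y)$.

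For $j\le t$, each monomial in the expansion of $Z_K^j$ depends on at most $t$ secrets. Hence, for bounded continuous $\psi$,

$$E[Z_K^j\psi(\tilde Y_K)]=E[Z_K^j]\,E[\psi(\tilde Y_K)].$$

This identity passes to the limit by uniform integrability, so $Y$ is feasible in (4). Fatou's lemma and (16) give $\liminf\mathsf E_t/V\ge E|X-Y|\ge\gamma_t(\rho)$.

### B. Upper bound

For a $t$-admissible kernel, put $C(q)=\sum_yE[q_y(Z,W)\,|X-y|]$. By Theorem 2, (16) and uniform integrability, the EAE of $\mathcal M_q$ divided by $V$ tends to $C(q)$. It remains to show that $\inf_qC(q)\le\gamma_t(\rho)$.

Let $Y$ be feasible in (4) with finite cost. Every function of $Y$ is feasible. At an arbitrarily small extra cost, we may therefore assume that $Y$ takes values in a finite set $\mathcal Y$. Replacing $Y$, with small probability, by an independent uniform element of $\mathcal Y$ also preserves feasibility. The functions $q_y(z,w)=\Pr(Y=y\mid Z=z,W=w)$ then satisfy (5), with $q_y\ge c>0$, but they are only measurable.

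Restrict each $q_y$ to $[-L,L)^2$, extend it periodically, and take a Fejér mean $\tilde q_y$. These real trigonometric polynomials lie between $c$ and $1$ and sum to one. By taking $L$ large and then the order large, we make $\tilde q_y$ arbitrarily close to $q_y$ in $L^2$ of the Gaussian law. The numbers $a_{y,j}=E[\tilde q_y(Z,W)H_j(Z)]$, for $1\le j\le t$, are then arbitrarily small, and $\sum_ya_{y,j}=0$.

By (11), the functionals $\beta\mapsto E[\beta(Z)H_j(Z)]$ are linearly independent on real trigonometric polynomials in $z$. We can thus fix such polynomials $\beta_1,\dots,\beta_t$ with $E[\beta_l(Z)H_j(Z)]=\mathbf 1\{l=j\}$. When the approximation is close enough, the functions

$$\tilde q_y(z,w)-\sum_{j=1}^ta_{y,j}\beta_j(z)$$

form a $t$-admissible kernel. Its cost is arbitrarily close to $E|X-Y|$.

### C. Uniformity in $t$

We use Theorem 4(a), whose proof does not depend on Theorem 3. Given $\epsilon>0$, choose $t_0$ with $\gamma_{t_0}(\rho)\ge\rho\sqrt{2/\pi}-\epsilon$. For $t\ge t_0$ we have $\mathsf E_{t_0}\le\mathsf E_t\le\mathsf E_K$. By the result for $t_0$ and Proposition 1, both $\mathsf E_t/V$ and $\gamma_t(\rho)$ lie in

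$$\big[\rho\sqrt{2/\pi}-\epsilon-o(1),\ \rho\sqrt{2/\pi}+o(1)\big].$$

The finitely many $t<t_0$ were treated above. Hence $\max_t|\mathsf E_t/V-\gamma_t(\rho)|\to0$. The theorem follows because $\gamma_t(\rho)\ge\gamma_1(\rho)>0$. ∎

## Appendix D: Proof of Theorem 4

For $b\ge1$, let $\mathcal P_t(b)$ be the set of real polynomials of degree at most $t$ with $|P|\le1$ on $[-b,b]$. Put

$$M_t(b)=\max_{P\in\mathcal P_t(b)}E[ZP(Z)],\qquad\delta=4\varphi(b)e^{(t/b)^2}.$$

Taking odd parts shows that the maximum is attained by an odd polynomial, whose degree is at most $t^\circ$.

We use the following classical facts; see [18] for (F1), [19] for (F2), and [20, Theorem 8.2] for (F3).

- **(F1)** If $P\in\mathcal P_t(b)$, then $|P'(z)|\le t/\sqrt{b^2-z^2}$ on $(-b,b)$. Also $|P(b\cosh(\eta+i\vartheta))|\le e^{t\eta}$ for $\eta\ge0$ and real $\vartheta$.
- **(F2)** If $f\in\mathcal B_\kappa$, then $|f(z)|\le e^{\kappa|\operatorname{Im}z|}$ on $\mathbb C$, and $|f'|\le\kappa$ on $\mathbb R$.
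- **(F3)** Let $\eta>0$. If an entire function is bounded by $C$ inside the ellipse $\{b\cosh(\eta+i\vartheta):\vartheta\in\mathbb R\}$, then its Chebyshev truncation of degree $t$ has error at most $2Ce^{-t\eta}/(e^\eta-1)$ on $[-b,b]$.

Since $|\cosh(\eta+i\vartheta)|^2=\sinh^2\eta+\cos^2\vartheta$ and $\eta\le\sinh\eta$, (F1) gives $|P(z)|\le e^{t|z|/b}$ on $\mathbb C$. It also gives $|P(z)|\le e^{(t/b)\sqrt{z^2-b^2}}$ for real $|z|\ge b$. Substitute $x=\sqrt{z^2-b^2}$ and use $tx/b\le(t/b)^2+x^2/4$. For all $P\in\mathcal P_t(b)$, including $P=1$, this yields

$$E\big[|ZP(Z)|;\,|Z|>b\big]\le2\varphi(b)\int_0^\infty xe^{tx/b-x^2/2}dx\le\delta. \tag{17}$$

### A. A lower bound

**Lemma 2.** *For all $b\ge1$, we have $\gamma_t(\rho)\ge\rho M_t(b)-4\delta$.*

*Proof.* Let $Y$ be feasible, and let $\tilde Y$ be $Y$ clipped to $[-b,b]$. Since $X$ is standard normal, (17) gives

$$E|X-\tilde Y|\le E|X-Y|+E(|X|-b)_+\le E|X-Y|+\delta .$$

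Let $P$ be an odd maximizer. Then $E[P(Z)\mid Y]=0$, so

$$\rho M_t(b)=E[(X-\tilde Y)P(Z)]\le E|X-\tilde Y|+E\big[(|X|+b)|P(Z)|;\,|Z|>b\big].$$

On $\{|Z|>b\}$ we have $E[\,|X|+b\mid Z]\le|Z|+1+b\le3|Z|$. By (17), the last term is at most $3\delta$. ∎

### B. An upper bound

**Lemma 3.** *Let $b\ge1$ and $0<r<1$ satisfy $2\rho be^{b^2/2}\le r\sqrt{1-r^2}$. Then*

$$\frac{\gamma_t(\rho)}\rho\le\frac{M_t(b)+2\delta}r+b\delta+\frac32\rho .$$

*Proof.* We first construct a bounded function $f$ that is orthogonal to polynomials of degree at most $t$ and has small $E|Z-f(Z)|$.

Put $\chi(z)=z\mathbf 1\{|z|\le b\}$. Equip the polynomials of degree at most $t$ with the supremum norm on $[-b,b]$. By (17), the functional $P\mapsto E[\chi(Z)P(Z)]$ has norm at most $\min\{1,M_t(b)+\delta\}$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\nu$ on $[-b,b]$ whose total variation obeys the same bound. The measure

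$$\mu(da)=\chi(a)\varphi(a)\,da-\nu(da)$$

is supported on $[-b,b]$, has total variation at most $2$, and annihilates these polynomials.

Let $g(a,z)$ be Mehler's kernel, so that $z\mapsto g(a,z)\varphi(z)$ is the density of $N(ra,1-r^2)$. The kernel is symmetric, which gives

$$g(a,z)\le\frac{e^{a^2/2}}{\sqrt{1-r^2}},\qquad\int g(a,z)\,a\,\varphi(a)\,da=rz .$$

Define $f(z)=r^{-1}\int g(a,z)\,\mu(da)$. By the hypothesis, $\rho b|f|\le1$. If $P$ has degree at most $t$, so does $a\mapsto E[g(a,Z)P(Z)]$. Hence

$$E[f(Z)P(Z)]=0\qquad(\deg P\le t). \tag{18}$$

Furthermore,

$$z-f(z)=\frac1r\int g(a,z)\big[(a-\chi(a))\varphi(a)\,da+\nu(da)\big].$$

Since $Eg(a,Z)=1$, it follows that

$$E|Z-f(Z)|\le(M_t(b)+2\delta)/r. \tag{19}$$

Given $Z=z$, let $Y$ have density $\varphi(y)(1+\rho f(z)\chi(y))$. This function is nonnegative and integrates to one. By (18), $Y$ is standard normal and satisfies the constraints in (4). Its conditional distribution function is

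$$\Phi(y)-\rho f(z)h(y),\qquad\text{where } h=(\varphi-\varphi(b))_+ .$$

For norms with respect to Lebesgue measure, we have $\|h\|_1\le1$ and

$$\|\varphi-h\|_1=2b\varphi(b)+\Pr(|Z|>b)\le4b\varphi(b)\le b\delta .$$

Taylor's formula and $\|\varphi'\|_1\le1$ give $\|\Phi(\cdot-m)-\Phi+m\varphi\|_1\le m^2/2$ for every real $m$.

Given $Z=z$, couple $Y$ and $W$ by their quantiles. Then

$$E\big[|\rho z+W-Y|\ \big|\ Z=z\big]=\big\|\Phi(\cdot-\rho z)-\Phi+\rho f(z)h\big\|_1\le\frac{\rho^2z^2}2+\rho|z|\,b\delta+\rho|z-f(z)|.$$

Average over $z$, apply (19), and add $E|X-\rho Z-W|\le\rho^2$. ∎

### C. The polynomial problem

We first verify the stated properties of $\Gamma$. It is clearly nondecreasing. Dilating $f$ shows that it is left-continuous. Montel's theorem, (F2) and dominated convergence show that it is right-continuous.

Since $E[Zf(Z)]=Ef'(Z)$, (F2) gives $\Gamma(\kappa)\le\kappa$, and $f(z)=\sin\kappa z$ gives $\Gamma(\kappa)\ge\kappa e^{-\kappa^2/2}$. The function

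$$f_0(z)=\frac2\pi\int_0^z\frac{1-\cos x}{x^2}\,dx$$

belongs to $\mathcal B_1$ and tends to $\pm1$ at $\pm\infty$. Taking $f(z)=f_0(\kappa z)$ shows that $\Gamma(\kappa)$ tends to its upper bound $E|Z|=\sqrt{2/\pi}$.

**Lemma 4.** *Let $b\to\infty$ and $t^\circ/b\to\kappa<\infty$. If $\kappa>0$, then $M_t(b)\to\Gamma(\kappa)$. If $\kappa=0$, then $M_t(b)\sim t^\circ/b$.*

*Proof.* Here $\delta=O(e^{-b^2/2})$, so by (17) the region $|Z|>b$ is negligible in both cases.

*Case 1: $\kappa=0$.* Put $n=t^\circ$. For odd $P\in\mathcal P_n(b)$ and $|z|\le b$, (F1) gives

$$\frac bn|P(z)|\le b\arcsin\frac{|z|}b\le\frac\pi2|z| .$$

Dominated convergence yields $\limsup(b/n)M_t(b)\le1$. Since $n$ is odd, $P(z)=\sin(n\arcsin(z/b))$ is a polynomial in $\mathcal P_n(b)$. It satisfies $(b/n)P(z)\to z$ pointwise, which gives the matching lower bound.

*Case 2: $\kappa>0$.* The maximizers satisfy $|P(z)|\le e^{t|z|/b}$ on $\mathbb C$. By Montel's theorem, every subsequence has a further subsequence converging locally uniformly to a member of $\mathcal B_\kappa$. Dominated convergence gives $\limsup M_t(b)\le\Gamma(\kappa)$.

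Conversely, take $f\in\mathcal B_\kappa$ and $0<s<1$. Choose $\eta>0$ with $s\sinh\eta<\eta$. By (F2) and (F3), some real polynomial of degree at most $t$ approximates $f(sz)$ on $[-b,b]$ with error at most

$$\frac{2e^{s\kappa b\sinh\eta-t\eta}}{e^\eta-1}\to0 .$$

After division by $1+o(1)$, this polynomial lies in $\mathcal P_t(b)$. Hence $\liminf M_t(b)\ge E[Zf(sZ)]$. Let $s\to1$ and take the supremum over $f$. ∎

### D. Completion of the proof

**Part (a).** The value $\gamma_t$ is nondecreasing in $t$. Since $M_1(b)=1/b$, Lemma 2 gives

$$\gamma_t(\rho)\ge\gamma_1(\rho)\ge\rho/b-16e\,\varphi(b), \tag{20}$$

which is positive for large $b$.

If $Y_1$ is feasible and $(Z,Y_1)$ is independent of $W$, then $\rho Y_1+\sqrt{1-\rho^2}\,W$ is feasible and has cost $\rho E|Z-Y_1|$. Thus $\gamma_t(\rho)\le\rho\gamma_t(1)$.

The sign function is not almost everywhere a polynomial. The Hahn–Banach theorem in $L^1$ of the Gaussian law therefore gives an $f$ that satisfies (18), $|f|\le1$ and $E[f(Z)\operatorname{sign}Z]>0$. Let $Y=\pm\epsilon$ with conditional probabilities $(1\pm f(Z))/2$. This $Y$ is feasible, and as $\epsilon\downarrow0$,

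$$E|Z-Y|=E|Z|-\epsilon E[f(Z)\operatorname{sign}Z]+o(\epsilon).$$

Hence $\gamma_t(1)<\sqrt{2/\pi}$.

Finally, Lemmas 2 and 4 with $b=t/\kappa$ give $\lim_{t\to\infty}\gamma_t(\rho)\ge\rho\Gamma(\kappa)$ for every $\kappa>0$. Let $\kappa\to\infty$.

**Part (b).** Put $B=\sqrt{2\ln(1/\rho)}$. It suffices to prove (13) along sequences with $\rho\to0$ and $t^\circ/B\to\kappa\in[0,\infty]$.

Suppose that $\kappa<\infty$. Fix $\epsilon\in(0,1/2)$ and let $b_\pm=(1\pm\epsilon)B$. The corresponding values of $\delta$ are $O(\rho^{(1\pm\epsilon)^2})$. Since $\rho b_-e^{b_-^2/2}\to0$, Lemma 3 eventually applies with $b=b_-$ and $r=1-\epsilon$. Together with Lemma 2 at $b_+$, it gives, for some $c=c(\epsilon)>0$,

$$M_t(b_+)-O(\rho^c)\le\frac{\gamma_t(\rho)}\rho\le\frac{M_t(b_-)}{1-\epsilon}+O(\rho^c).$$

The error terms are negligible compared with $\Gamma(t^\circ/B)\ge\Gamma(1/B)\sim1/B$. By Lemma 4, the ratio $M_t(b_\pm)/\Gamma(t^\circ/B)$ tends to $1/(1\pm\epsilon)$ if $\kappa=0$, and to $\Gamma(\kappa/(1\pm\epsilon))/\Gamma(\kappa)$ if $\kappa>0$. Letting $\epsilon\to0$ proves (13).

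Suppose that $\kappa=\infty$. Monotonicity in $t$ and the previous case give $\liminf\gamma_t(\rho)/\rho\ge\Gamma(\kappa')$ for every finite $\kappa'>0$. By part (a), both $\gamma_t(\rho)/\rho$ and $\Gamma(t^\circ/B)$ therefore tend to $\sqrt{2/\pi}$.

**Part (c).** The function $\Gamma(\kappa)$ is within constant factors of $\min\{1,\kappa\}$, and $t/2\le t^\circ\le t$. So part (b) proves the claim for $\rho$ below an absolute constant $\rho_0$. For $\rho\ge\rho_0$, both quantities in the ratio lie between positive absolute constants, by (20) and part (a). ∎

## Appendix E: Proof of Proposition 2

Suppose that $E[Z\mid Y]=0$, and let $\mu_y$ be the law of $(Z,W)$ given $Y=y$. For almost every $y$, this law gives no mass to $\{z=0\}$, and

$$m_y:=\int z_+\,d\mu_y=\int(-z)_+\,d\mu_y>0 .$$

For points $\xi=(a,w)$ and $\xi'=(-a',w')$ with $a,a'>0$, define

$$J(dy,d\xi,d\xi')=\frac{aa'}{m_y}\,P_Y(dy)\,\mu_y(d\xi)\,\mu_y(d\xi').$$

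The total mass of $J$ is $EZ_+=1/\sqrt{2\pi}$. After normalization, both $(a,w)$ and $(a',w')$ have the law of $(R,W)$. For every nonnegative measurable $F$,

$$EF(Y,Z,W)=\int\left[\frac{F(y,\xi)}a+\frac{F(y,\xi')}{a'}\right]dJ. \tag{21}$$

Conversely, any $J$ with this mass and these marginals defines through (21) a joint law in which $(Z,W)$ is standard normal. Applying (21) to $z\psi(y)$, for bounded $\psi$, shows that $E[Z\mid Y]=0$. We may therefore minimize over all such $J$.

Let $x$ and $x'$ be the values of $X$ at $\xi$ and $\xi'$. The coordinate $y$ is unconstrained, and

$$\min_y\left[\frac{|x-y|}a+\frac{|x'-y|}{a'}\right]=\frac{|x-x'|}{\max\{a,a'\}},$$

with the minimum attained at $x$ or $x'$. This proves (14).

For $\rho=1$, the integrand in (14) is $1+e^{-|\ln R-\ln R'|}$. This is a repulsive cost of the type studied in [16], and we include a short argument. For real $x,x'$,

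$$e^{-|x-x'|}=\int_0^\infty\!\!\int_{\mathbb R}\mathbf 1\{x,x'\in[s,s+\ell]\}\,ds\;e^{-\ell}\,d\ell .$$

It therefore suffices to minimize $\Pr(R\in I,\,R'\in I)$ for all intervals $I$ at once. This probability is always at least $(2\Pr(R\in I)-1)_+$.

Let $U$ be uniform on $[0,1]$, let $U'=U+\frac12\pmod 1$, and take $R=\sqrt{-2\ln U}$ and $R'=\sqrt{-2\ln U'}$. On a circle of length one, an arc of length $\ell$ meets its antipodal arc in a set of length $(2\ell-1)_+$. Hence this coupling attains the bound for every $I$. Under it,

$$E\,\frac{\min\{R,R'\}}{\max\{R,R'\}}=2\int_0^{1/2}\sqrt{\frac{\ln(u+1/2)}{\ln u}}\,du,$$

which proves (15). ∎
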